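# Certifying the Bayes-Optimal AUC Can Take Exponentially Fewer Labels per Instance than Certifying the Bayes-Optimal BER

Claude

*Autonomous unpublished manuscript*

## Abstract

To certify that no model can exceed a given performance, one needs an upper confidence bound on the Bayes-optimal area under the ROC curve (AUC), or a lower one on the Bayes-optimal balanced error rate (BER). Recent work estimates both quantities from soft labels, at the same rates. In practice, a soft label is often the average of $m$ hard labels. We ask how large $m$ must be if the bounds are to be valid for every distribution, and find that the two metrics behave very differently.

**(i) Identification.** At every regular posterior distribution, $m$ labels leave a gap of order $m^{-2}$ on both sides of the optimal BER and below the optimal AUC. We find the three exact constants. The gap above the optimal AUC is at most the tail of a sum of squares, which is exponentially small for analytic densities.

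**(ii) Confidence bounds.** With $n$ instances and an analytic density, a tuning-free upper bound on the optimal AUC has precision $n^{-1/2}$ with $m=O(\log n)$. On the other three sides, this precision requires $m\gtrsim\sqrt n/\log n$. For those sides we also obtain the optimal precision with its sharp constant when $m=n^{o(1)}$.

**(iii) Corruption.** If the annotators are skewed by an unknown increasing map whose inverse has $r$ bounded derivatives, the gap above the optimal AUC has order $m^{-2r}$. For $r=1$ the advantage of AUC is lost.

## 1 Introduction

One reason to study Bayes-optimal performance is to decide whether further work on a model can pay off. This calls for a ceiling: a level of performance that, with high confidence, no model exceeds. A ceiling is most useful when its validity does not rest on assumptions about the data distribution.

We consider binary classification. Let $\eta=\mathbb P(y=1\mid x)$ be the class posterior and $\mu$ its law on $[0,1]$. Write $\theta=\mathbb E[\eta]\in(0,1)$ and $v=\theta(1-\theta)$. The formulas of Ushio et al. (2026b), and of Clémençon et al. (2008) for AUC, can be rearranged as

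$$
\mathrm{BER}^*(\mu)=\frac12-\frac{\mathbb E|\eta-\theta|}{4v},\qquad
\mathrm{AUC}^*(\mu)=\frac12+\frac{\mathbb E|\eta-\eta'|}{4v},\tag{1}
$$

where $\eta'$ is an independent copy of $\eta$. Datasets such as CIFAR-10H (Peterson et al., 2019) supply repeated hard labels in place of $\eta$. Accordingly, we observe

$$
S_i\sim\mathrm{Binomial}(m,\eta_i),\qquad \eta_1,\dots,\eta_n\overset{\text{i.i.d.}}{\sim}\mu .
$$

Estimation of optimal performance from soft labels was proposed by Ishida et al. (2023). Ushio et al. (2026a) bounded the bias of the Bayes error estimate caused by replacing $\eta_i$ with $S_i/m$. Ushio et al. (2026b) treated BER and AUC in parallel, and obtained the same error bound $m^{-1/2}+n^{-1/3}$ for both when the annotators are skewed.

Binomial mixtures also have their own literature. Tian et al. (2017) and Vinayak et al. (2019) estimate $\mu$ in Wasserstein distance, where the resolution is the reciprocal of $K\asymp\min\{m,\sqrt{m\log n}\}$. The closest work is that of Lin et al. (2026), who determine minimax rates for means of piecewise polynomials in $\eta$. For $\mathbb E|\eta-\theta|$ with known $\theta$, under a margin condition satisfied by bounded densities, their rate is $n^{-1/2}+K^{-2}$. They also give distribution-free intervals for threshold probabilities, and leave sharp constants open. Their functionals are linear in $\mu$, so AUC is not covered. Dreyfuss et al. (2012) computed the largest AUC compatible with a given mean and variance of $\eta$, which is the population problem for $m=2$.

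**Our contribution.** We ask whether the two optima in (1) need equally many labels per instance to be certified. There are four one-sided problems, and exactly one of them benefits from smoothness of the density $p$ of $\mu$. For positive analytic $p$, the answer is as follows.

| Bound | Gap left by $m$ labels | $m$ needed for precision $n^{-1/2}$ |
|---|---|---|
| Lower on $\mathrm{BER}^*$ (a ceiling) | $\sim\pi^2p(\theta)/(12m^2)$ | $\asymp\sqrt n/\log n$ |
| Upper on $\mathrm{BER}^*$ | $\sim\pi^2p(\theta)/(6m^2)$ | $\asymp\sqrt n/\log n$ |
| Lower on $\mathrm{AUC}^*$ | $\sim\pi^2\int_0^1 t(1-t)p^2\,dt\,/\,(6vm^2)$ | $\asymp\sqrt n/\log n$ |
| Upper on $\mathrm{AUC}^*$ (a ceiling) | $e^{-\Omega(m)}$ | $O(\log n)$ |

The gaps are derived in Section 2 and the confidence bounds in Section 3. The impossibility results hold at each fixed $\mu$, even for procedures tuned to that $\mu$. Section 4 treats the corruption model of Ushio et al. (2026b).

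Several tools are borrowed. Recovering Legendre coefficients from moments is classical (Talenti, 1987), as is the role of quadrature rules in extremal moment problems (Karlin and Studden, 1966). We also use Beurling–Selberg extremal functions (Littmann, 2006; Carneiro et al., 2013). The general observation that inference on a nonlinear functional can be easier from one side goes back at least to Donoho (1988).

## 2 Identification from repeated labels

In this section, we first express the optimal AUC through a sum of squares (Lemma 1). We then determine how much of each optimum remains unknown when $n=\infty$ (Theorem 2). All proofs are in the appendices.

Let $\mathcal P_k$ denote the polynomials of degree at most $k$. The inner product and norm of $L^2[0,1]$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Let $P_k$ be the Legendre polynomials, and put

$$
L_k(t)=\sqrt{2k+1}\,P_k(1-2t),\qquad I_k(t)=\int_0^tL_k,\qquad c_k=\mathbb E[I_k(\eta)],\qquad R_k=\sum_{j\ge k}c_j^2 .
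$$

The $L_k$ form an orthonormal basis of $L^2[0,1]$.

**Lemma 1.** *For every $\mu$, we have $c_0=\theta$, $|c_k|\le\|I_k\|_\infty\le1/(k+1)$, and*

$$
\mathrm{AUC}^*(\mu)=1-\frac1{2v}\sum_{k\ge1}c_k^2 .
$$

*Moreover, $R_k$ is the squared $L^2$ distance from $G(t)=\mathbb P(\eta>t)$ to $\mathcal P_{k-1}$.*

Since $I_k\in\mathcal P_{k+1}$, the law of $S_i$ determines $c_0,\dots,c_{m-1}$. The remaining terms are unknown, but they all have the same sign. Dropping them gives an upper bound that holds for every distribution.

**Example.** If two labels of the same instance disagree with probability $d$, the first term gives $\mathrm{AUC}^*\le1-3d^2/(8v)$. For $\mu=\mathrm{Beta}(2,2)$ this bound is $0.76$ and the true value is $53/70\approx0.757$. Four labels give the true value exactly, because $G$ is cubic. For the same $\mu$ we have $\mathrm{BER}^*=0.3125$, while two labels cannot exclude $1/2-1/\sqrt{20}\approx0.276$.

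Write $\nu\sim_m\mu$ if the two laws have the same first $m$ moments, that is, if they give the same law of $S_i$. For $\Psi\in\{\mathrm{BER}^*,\mathrm{AUC}^*\}$, define the *gaps*

$$
\Gamma^+_\Psi(m)=\sup_{\nu\sim_m\mu}\Psi(\nu)-\Psi(\mu),\qquad
\Gamma^-_\Psi(m)=\Psi(\mu)-\inf_{\nu\sim_m\mu}\Psi(\nu).
$$

The competing laws $\nu$ are arbitrary. The next assumption concerns only the true law.

**Assumption 1 (Regularity).** The law $\mu$ has a density $p$ that is continuous on $[0,1]$ and positive on $(0,1)$.

**Theorem 2.** *Under Assumption 1, let $J=\int_0^1t(1-t)p(t)^2\,dt$. As $m\to\infty$,*

$$
m^2\,\Gamma^-_{\mathrm{BER}}(m)\to\frac{\pi^2p(\theta)}{12},\qquad
m^2\,\Gamma^+_{\mathrm{BER}}(m)\to\frac{\pi^2p(\theta)}{6},\qquad
m^2\,\Gamma^-_{\mathrm{AUC}}(m)\to\frac{\pi^2J}{6v},\tag{2}
$$

*whereas*

$$
\Gamma^+_{\mathrm{AUC}}(m)\le\frac{R_m}{2v}=o(m^{-2}).\tag{3}
$$

*If also $p\in C^3[0,1]$ and $\min p>0$, then $\Gamma^+_{\mathrm{AUC}}(m)=(1+o(1))R_m/(2v)$.*

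We call the three sides in (2) the *slow sides*. No amount of smoothness improves them. By the theorems of Jackson and Bernstein (DeVore and Lorentz, 1993), $R_m$ decays faster than every power when $p\in C^\infty[0,1]$, and exponentially when $p$ is analytic near $[0,1]$. In the Gaussian mixture experiments of Ushio et al. (2026b), $\mu$ is a mixture of logit-normal laws, so Assumption 1 holds with $p\in C^\infty[0,1]$.

## 3 Confidence bounds from finite samples

Fix $\delta\in(0,1/4]$, and let $m\ge2$ and $n\ge3$. An upper bound $U$ on $\Psi$ is *valid* if $\mathbb P_\nu(U\ge\Psi(\nu))\ge1-\delta$ for every law $\nu$ with mean in $(0,1)$. Its *slack* at $\mu$ is the $(1-\delta)$-quantile of $U-\Psi(\mu)$ under $\mu$.

Let $\Gamma^+_\Psi(n,m)$ be the infimum of this slack over all valid upper bounds, including those designed with knowledge of $\mu$. Define $\Gamma^-_\Psi(n,m)$ in the same way for lower bounds. Constants hidden by $\lesssim$ and $\asymp$ may depend on $\mu$ and $\delta$, but not on $n$ or $m$.

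**Unbiased estimation of polynomials.** Each $Q\in\mathcal P_m$ has a unique expansion

$$
Q(t)=\sum_{s=0}^mQ^\dagger(s)\binom ms t^s(1-t)^{m-s}.
$$

Hence $\widehat Q=\frac1n\sum_iQ^\dagger(S_i)$ is unbiased for $\mathbb E[Q(\eta)]$. If $Q$ has degree $k\ge1$, put

$$
r(Q)=\max_s|Q^\dagger(s)|\,\sqrt{\frac{2\log(2k(k+1)/\delta)}{n}} .
$$

Take any fixed list with one polynomial of each degree $1,\dots,m$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,

$$
|\widehat Q-\mathbb E[Q(\eta)]|\le r(Q)\quad\text{for every $Q$ in the list.}\tag{4}
$$

The number of usable moments turns out to be

$$
K=\max\{k\le m:\rho_k^2\le n\},\qquad
\rho_k=\Big(1+\frac km\Big)^{(m+k)/2}\Big(1-\frac km\Big)^{(m-k)/2}.
$$

We always have $K\asymp\min\{m,\sqrt{m\log n}\}$. Also, $K=m$ when $4^m\le n$, and $K\sim\sqrt{m\log n}$ when $m/\log n\to\infty$.

**An upper bound on the optimal AUC.** Let $\hat c_k=\widehat{I_k}$ and $r_k=r(I_k)$. Soft-thresholding each term of Lemma 1 gives

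$$
U_{\mathrm{AUC}}=1-\frac{\sum_{k=1}^{m-1}(|\hat c_k|-r_k)_+^2}{2\,\big(\hat c_0(1-\hat c_0)+r_0\big)} .
$$

This statistic has no tuning parameter and does not use the class prior.

**Theorem 3.** *The bound $U_{\mathrm{AUC}}$ is valid. Let $\mu$ be any law. Let $\varphi:[0,\infty)\to(0,\infty)$ be nonincreasing and log-convex, with $R_k\le\varphi(k)$ for all $k\ge1$. Then the slack of $U_{\mathrm{AUC}}$ at $\mu$ is at most*

$$
\frac{C_\delta}{v}\left(\frac{1+\varphi(0)^{1/4}}{\sqrt n}+\varphi(K/6)\right),
$$

*where $C_\delta$ depends only on $\delta$.*

The choices $\varphi(x)=C(1+x)^{-a}$ and $\varphi(x)=Ce^{-ax}$ are both log-convex, so the same statistic adapts to finite and to analytic smoothness. By Lemma 1, $\varphi(x)=2/(1+x)$ works for every $\mu$.

**Bounds on the slow sides.** Let $T_k(t)=\cos(k\arccos(1-2t))$. Let $\mathcal C$ be the set of laws $\nu$ with mean in $(0,1)$ such that

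$$
\Big|\int T_k\,d\nu-\widehat{T_k}\Big|\le r(T_k),\qquad k=1,\dots,m.
$$

By (4), $\inf_{\mathcal C}\Psi$ and $\sup_{\mathcal C}\Psi$ are valid bounds. Optimizing over a confidence set of mixing laws is a standard construction (Ignatiadis and Wager, 2022). The next theorem shows that this particular set is optimal on the slow sides.

**Theorem 4.** *Under Assumption 1, the following hold for all sufficiently large $n$ and all $m\ge2$.*

*(i) On all four sides, $\Gamma^\pm_\Psi(n,m)\gtrsim n^{-1/2}+\Gamma^\pm_\Psi(4K)$.*

*(ii) On each slow side, $\Gamma^\pm_\Psi(n,m)\asymp n^{-1/2}+K^{-2}$, and the bound from $\mathcal C$ attains this rate.*

*(iii) Suppose also that $\min p>0$, and let $m\to\infty$ with $\log m=o(\log n)$. On each slow side, $K^2\,\Gamma^\pm_\Psi(n,m)$ converges to the corresponding constant in (2), and the bound from $\mathcal C$ attains this constant.*

For positive $C^3$ densities and large $K$, part (i) and Theorem 2 give $\Gamma^+_{\mathrm{AUC}}(n,m)\gtrsim n^{-1/2}+R_{4K}$. Thus, when $R_k\asymp\varphi(k)$, Theorem 3 is optimal up to constant factors in the slack and in $K$.

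**Corollary 5.** *Let $p$ be positive and analytic near $[0,1]$. Then $U_{\mathrm{AUC}}$ has slack $O(n^{-1/2})$ with $m=O(\log n)$. On each slow side, slack $O(n^{-1/2})$ is achievable if and only if $m\gtrsim\sqrt n/\log n$.*

If $R_k\ge e^{-O(k)}$, part (i) shows that $m\gtrsim\log n$ is also necessary for AUC. For the Gaussian mixtures mentioned above, $m=\lceil n^{\epsilon}\rceil$ suffices for $U_{\mathrm{AUC}}$ for every $\epsilon>0$, while the slow sides still need $m\gtrsim\sqrt n/\log n$.

## 4 Identification from corrupted labels

We now take the annotation model of Ushio et al. (2026b). Each instance has one label $y\sim\mathrm{Bernoulli}(\eta)$ and a conditionally independent count $S\sim\mathrm{Binomial}(m,f(\eta))$. The skew $f$ is unknown. They assume that it is differentiable, with $f(0)=0$, $f(1)=1$ and $f'\ge1/\Lambda$ for a constant $\Lambda$.

In this section, $\mu$ and $p$ denote the law and density of $f(\eta)$, and $g=f^{-1}$. Fix $\Lambda>1$, and let $\mathcal G$ be the class of inverses of the skews above. For an integer $r\ge1$, let $\mathcal G_r\subset\mathcal G$ consist of the functions $h\in C^r[0,1]$ with $h(0)=0$, $h(1)=1$ and

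$$
h'\ge1/\Lambda,\qquad \|h^{(j)}\|_\infty\le\Lambda\quad(1\le j\le r).\tag{5}
$$

For a class $\mathcal H$, let $\Gamma^+_{\mathrm{AUC}}(m;\mathcal H)$ be the supremum of $\mathrm{AUC}^*(\nu,h)-\mathrm{AUC}^*(\mu,g)$. It is taken over all laws $\nu$ and all $h\in\mathcal H$ that give the same law of $(y,S)$ as $(\mu,g)$.

**Theorem 6.** *Let $p,g\in C^\infty[0,1]$ with $\min p>0$, and let $g\in\mathcal G_r$ satisfy (5) strictly. As $m\to\infty$,*

$$
\Gamma^+_{\mathrm{AUC}}(m;\mathcal G_r)\asymp m^{-2r},\qquad
\Gamma^+_{\mathrm{AUC}}(m;\mathcal G)\asymp m^{-2},
$$

*with constants depending on $p,g,r$ and $\Lambda$.*

The theorem includes the case $g(t)=t$. Even if the annotators happen to be unbiased, merely allowing a skew in $\mathcal G$ brings the AUC ceiling back to the slow rate. Smoothness of $p$ can be exploited without being assumed, but smoothness of the skew helps only when it is assumed.

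## 5 Conclusion

With repeated labels, upper bounds on the optimal AUC adapt to the smoothness of the posterior distribution while remaining valid for all distributions. The other three one-sided problems do not adapt, and we found their exact asymptotic difficulty. At analytic densities, the required number of labels per instance is logarithmic in $n$ for the first problem and polynomial for the others.

The results have some limitations. Labels are conditionally independent, and every instance receives the same number of them. The constants in Theorem 3 are not optimized, and we report no experiments. For corrupted labels we determined the identification gap, which limits procedures at every sample size, but not the finite-sample rate.

## A Supplementary for Section 2

### A.1 Proof of Lemma 1

By Fubini's theorem, $c_k=\langle G,L_k\rangle$ and

$$
\|G\|^2=\mathbb E\min\{\eta,\eta'\}=\theta-\tfrac12\mathbb E|\eta-\eta'|.
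$$

Parseval's identity, $c_0=\theta$ and (1) now give the formula and the description of $R_k$.

The bound on $I_0$ is clear. For $k\ge1$, integrating Legendre's equation

$$
-\big(t(1-t)L_k'\big)'=k(k+1)L_k\tag{6}
$$

gives $t(1-t)L_k'=-k(k+1)I_k$. The function $k(k+1)I_k^2+t(1-t)L_k^2$ therefore has derivative $(1-2t)L_k^2$, and it vanishes at $0$. So it is at most $\int_0^{1/2}L_k^2=1/2$. Hence $I_k^2\le1/(2k(k+1))\le(k+1)^{-2}$. ∎

### A.2 Upper bounds on the slow sides

For a law $\nu$, define

$$
H(t)=\int|z-t|\,d(\nu-\mu)(z),\qquad
\sigma_k=\int T_k\,d(\nu-\mu),\qquad
\Delta_N=\sum_{k=1}^N\frac{|\sigma_k|}{k^2}.
$$

The means of $\nu$ and $\mu$ differ by $\Delta_1/2$. For every law, both numerators in (1) are at most twice that law's value of $v$. It follows that

$$
\begin{aligned}
\mathrm{BER}^*(\nu)-\mathrm{BER}^*(\mu)&=-\frac{H(\theta)}{4v}+O(\Delta_1/v),\\
\mathrm{AUC}^*(\nu)-\mathrm{AUC}^*(\mu)&=\frac{\int H\,d\nu+\int H\,d\mu}{4v}+O(\Delta_1/v).
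\end{aligned}\tag{7}
$$

We control $H$ using the following known extremal functions. The Fourier transform on $\mathbb R$ is $\hat e(\xi)=\int e(x)\exp(-2\pi ix\xi)\,dx$.

**Lemma 7 (Littmann, 2006; Carneiro et al., 2013).** *There are nonnegative $e_\pm\in L^1(\mathbb R)$ with $\int e_+=1/12$, $\int e_-=1/6$, and $\hat e_\pm(\xi)=\pm1/(2\pi^2\xi^2)$ for $|\xi|\ge1$.*

*Proof.* Let $F_\lambda(x)=\exp(-\pi\lambda x^2)$. Carneiro et al. (2013, Theorems 2–4) construct integrable functions $F^-_\lambda\le F_\lambda\le F^+_\lambda$ whose Fourier transforms vanish for $|\xi|\ge1$, with $\int F^\pm_\lambda=\sum_{j\in\mathbb Z}(\pm1)^j\hat F_\lambda(j)$. Set

$$
e_\pm=\frac1{2\pi}\int_0^\infty|F_\lambda-F^\mp_\lambda|\,\lambda^{-3/2}\,d\lambda .
$$

Since $\frac1{2\pi}\int_0^\infty\hat F_\lambda(\xi)\lambda^{-3/2}d\lambda=1/(2\pi^2\xi^2)$ for $\xi\ne0$, all claims follow from Fubini's theorem. ∎

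**Lemma 8.** *Under Assumption 1, there are a constant $C$ and numbers $\epsilon_N\to0$, depending only on $p$, such that for every law $\nu$, every $N\ge1$ and every $t\in[0,1]$,*

$$
-\frac{2\pi^2}{3N^2}\big(t(1-t)p(t)+\epsilon_N\big)-C\Delta_N\le H(t)\le\frac{\pi^2}{3N^2}\big(t(1-t)p(t)+\epsilon_N\big)+C\Delta_N .
$$

*Moreover, $|\int H\,d\mu|\le\epsilon_NN^{-2}+C\Delta_N$.*

*Proof.* Put $t(\phi)=(1-\cos\phi)/2$, and lift $\mu,\nu$ to even probability measures $\tilde\mu,\tilde\nu$ on $\mathbb R/2\pi\mathbb Z$. Then $\tilde\mu$ has the continuous density

$$
w(\phi)=\tfrac14p(t(\phi))|\sin\phi|,\qquad\text{so that}\qquad|\sin\phi|\,w(\phi)=t(1-t)p(t).
$$

The continuous function

$$
W(\phi)=-\frac1\pi\sum_{k\ge1}\frac{\sigma_k\cos k\phi}{k^2}
$$

satisfies $W''=\tilde\nu-\tilde\mu$ as a distribution.

For $\alpha\in[-\pi,\pi]$, the second derivative of $\phi\mapsto|t(\phi)-t(\alpha)|$ is

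$$
|\sin\alpha|(\delta_\alpha+\delta_{-\alpha})+u_\alpha,\qquad u_\alpha(\phi)=\tfrac12\cos\phi\,\operatorname{sgn}(|\phi|-|\alpha|).
$$

Integrating by parts twice gives

$$
H(t(\alpha))=2|\sin\alpha|\,W(\alpha)+\int u_\alpha W\,d\phi.\tag{8}
$$

Next we bound $W$. Define the nonnegative periodic kernels

$$
\kappa_\pm(\phi)=\frac\pi N\sum_{j\in\mathbb Z}e_\pm\Big(\frac{N\phi}{2\pi}+Nj\Big).
$$

Their integrals over a period are $\pi^2/(6N^2)$ and $\pi^2/(3N^2)$, respectively. By Lemma 7, $\int\kappa_\pm e^{-ik\phi}d\phi=\pm k^{-2}$ for $|k|\ge N$. Hence $W\pm\kappa_\pm*(\tilde\nu-\tilde\mu)$ contains only the frequencies $0<|k|<N$, with coefficients $O(|\sigma_{|k|}|/k^2)$. It is therefore $O(\Delta_N)$ almost everywhere.

Since $\kappa_\pm*\tilde\nu\ge0$, we obtain

$$
-\kappa_-*w-C\Delta_N\le W\le\kappa_+*w+C\Delta_N,\tag{9}
$$

and this holds everywhere by continuity. After normalization, each $\kappa_\pm$ is an approximate identity. Thus, uniformly,

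$$
\kappa_+*w=\frac{\pi^2}{6N^2}(w+o(1)),\qquad\kappa_-*w=\frac{\pi^2}{3N^2}(w+o(1)).
$$

In particular, $\|W\|_\infty\lesssim N^{-2}+\Delta_N$.

Let $\Pi_N$ be the $N$th Fourier partial sum. As $\|\Pi_NW\|_\infty\le\Delta_N$, every square-integrable $u$ satisfies

$$
\Big|\int uW\,d\phi\Big|\lesssim\|u\|_2\,\Delta_N+\|u-\Pi_Nu\|_2\,\|W\|_\infty.\tag{10}
$$

The functions $u_\alpha$ have uniformly bounded variation, so $\|u_\alpha-\Pi_Nu_\alpha\|_2=O(N^{-1/2})$. Equations (8)–(10) give the first claim. For the second, integrate (8) against $w$ and apply (10) to $u=2|\sin\phi|\,w$. ∎

Now consider any sequence of laws $\nu$ along which $N\to\infty$ and $\Delta_N=o(N^{-2})$. All moments of $\nu$ converge to those of $\mu$, so $\int t(1-t)p\,d\nu\to J$. By (7) and Lemma 8,

$$
\begin{gathered}
-\frac{\pi^2p(\theta)+o(1)}{12N^2}\le\mathrm{BER}^*(\nu)-\mathrm{BER}^*(\mu)\le\frac{\pi^2p(\theta)+o(1)}{6N^2},\\
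\mathrm{AUC}^*(\nu)-\mathrm{AUC}^*(\mu)\ge-\frac{\pi^2J+o(1)}{6vN^2}.
\end{gathered}\tag{11}
$$

If $\nu\sim_m\mu$, then $\Delta_m=0$. Taking $N=m$ proves the upper bounds in (2).

### A.3 Lower bounds on the slow sides

We replace almost all of $\mu$ by a quadrature rule. Fix $\ell<1$ close to $1$, and set

$$
t_\ell(\phi)=\frac{1-\ell\cos\phi}2,\qquad w_\ell(\phi)=\frac\ell4\,p(t_\ell(\phi))\,|\sin\phi|.
$$

Choose an even trigonometric polynomial lying between $\ell^2$ and $\ell$ times the positive continuous function

$$
\frac{\ell\,p(t_\ell(\phi))}{4\max\{|\sin\phi|,1-\ell\}}.
$$

Multiply it by $\sin^2\phi$ and call the result $q$, of degree $d$. Then $0\le q\le\ell w_\ell$, and $q\to w$ uniformly as $\ell\to1$.

Let $N=m+d+1$, and define the even signed measure

$$
\tau=q(\phi)\Big(\frac{2\pi}N\sum_{j=1}^N\delta_{2\pi j/N}-d\phi\Big).
$$

The $N$-point trapezoidal rule is exact below degree $N$, so $\tau$ annihilates trigonometric polynomials of degree at most $m$.

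For a shift $b=O(1/m)$, let $\lambda$ be the image of $\tau$ under $t_\ell+b$, and let $\nu=\mu+\lambda$. For large $m$, the measure $\lambda$ lives on a fixed compact subinterval of $(0,1)$. There its negative part has density at most $\ell p(t-b)\le p(t)$. Hence $\nu$ is a probability law and $\nu\sim_m\mu$.

Since $\tau=q(\phi)\sum_{j\ne0}e^{ijN\phi}$, the mean-zero solution of $W''=\tau$ is

$$
W(\phi)=-\frac{2q(\phi)}{N^2}B(N\phi)+O(N^{-3}),\qquad B(x)=\sum_{j\ge1}\frac{\cos jx}{j^2}.
$$

Equations (8) and (10) apply to any even signed measure of total mass zero. Passing from $t(\phi)$ to $t_\ell(\phi)+b$ multiplies distances by $\ell$. Thus, uniformly in $\alpha$,

$$
H(t_\ell(\alpha)+b)=-\frac{4\ell}{N^2}|\sin\alpha|\,q(\alpha)B(N\alpha)+o(m^{-2}).\tag{12}
$$

**BER case.** Let $\alpha_\ell\in(0,\pi)$ solve $t_\ell(\alpha_\ell)=\theta$. Choose $\alpha=\alpha_\ell+O(1/N)$ with $N\alpha\equiv0$ or $N\alpha\equiv\pi$ modulo $2\pi$, and put $b=\theta-t_\ell(\alpha)$. We have $B(0)=\pi^2/6$ and $B(\pi)=-\pi^2/12$. Letting $m\to\infty$ and then $\ell\to1$, the two choices give

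$$
m^2H(\theta)\to-\frac{2\pi^2}3vp(\theta)\qquad\text{and}\qquad m^2H(\theta)\to\frac{\pi^2}3vp(\theta).
$$

By (7), both BER constants are attained.

**AUC case.** Take $b=0$. By (7) and Lemma 8,

$$
4v\big(\mathrm{AUC}^*(\nu)-\mathrm{AUC}^*(\mu)\big)=\int H\,d\lambda+o(m^{-2}).
$$

Insert (12). The continuous part of $\tau$ contributes $o(m^{-2})$ by the Riemann–Lebesgue lemma. The atoms contribute a Riemann sum equal to

$$
-\frac{2\pi^2\ell}{3N^2}\int|\sin\phi|\,q^2\,d\phi+o(m^{-2}).
$$

As $\ell\to1$, the integral tends to $\int|\sin\phi|\,w^2d\phi=J$. This completes the proof of (2). ∎

### A.4 The gap above the optimal AUC

Every $\nu\sim_m\mu$ shares $c_0,\dots,c_{m-1}$ with $\mu$, so Lemma 1 gives $\Gamma^+_{\mathrm{AUC}}(m)\le R_m/(2v)$. By (6), the functions $L_k'/\sqrt{k(k+1)}$ are orthonormal for the weight $t(1-t)$. The coefficients of $G'=-p$ in this system are $\sqrt{k(k+1)}\,c_k$. Bessel's inequality gives $\sum_kk(k+1)c_k^2\le J$, which proves (3).

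Now let $p\in C^3[0,1]$ and $\min p>0$. We may assume $R_m>0$. We remove the tail $E=\sum_{k\ge m}c_kL_k$ from $G$ and then repair the boundary values.

Applying (6) twice shows that $\sum_kk^8c_k^2<\infty$. By the Cauchy–Schwarz inequality,

$$
\beta_m:=\sum_{k\ge m}k(k+1)\sqrt{2k+1}\,|c_k|\to0 .
$$

On $[-1,1]$ we have $|P_k|\le1$ and $|P_k'|\le k(k+1)/2$. With $a=\max\{|E(0)|,|E(1)|\}$, it follows that

$$
\|E'\|_\infty\le\beta_m,\qquad am^2\le\beta_m,\qquad R_m=\|E\|^2\ge\int_0^{a/\beta_m}(a-\beta_mt)^2dt=\frac{a^3}{3\beta_m}.
$$

Fix $\epsilon\in(0,1)$, and let $N$ be the least even integer with $N\ge\max\{m,a/(\epsilon\sqrt{R_m})\}$. Define

$$
\psi(t)=\frac1N\sum_{k=N}^{2N-1}P_k(1-2t),\qquad Z(t)=E(0)\psi(t)+E(1)\psi(1-t).
$$

Then $\psi(0)=1$, $\psi(1)=0$, $\|\psi\|\le1/N$ and $\|\psi'\|_\infty\le4N^2$. So $Z$ agrees with $E$ at both endpoints, is orthogonal to $\mathcal P_{m-1}$, and satisfies

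$$
\|Z\|^2\le4\epsilon^2R_m,\qquad\|Z'\|_\infty\le8aN^2\le96\,\beta_m/\epsilon^2\to0 .
$$

For large $m$, the function $G-E+Z$ therefore decreases from $1$ to $0$. It is the survival function of a law $\nu$, and $\nu\sim_m\mu$ because $Z-E\perp\mathcal P_{m-1}$. By Lemma 1,

$$
\mathrm{AUC}^*(\nu)-\mathrm{AUC}^*(\mu)=\frac{R_m-\|Z\|^2}{2v}\ge(1-4\epsilon^2)\frac{R_m}{2v}.
$$

Letting $\epsilon\to0$ finishes the proof of Theorem 2. ∎

## B Supplementary for Section 3

### B.1 Preliminaries

We have

$$
\log\rho_k=\frac m2\sum_{j\ge1}\frac{(k/m)^{2j}}{j(2j-1)}.
$$

Consequently,

$$
k^{-2}\log\rho_k\ \text{ increases with $k$ and lies in }\Big[\frac1{2m},\frac1m\Big].\tag{13}
$$

The stated properties of $K$ follow from these two displays. In particular, $1\le K\le\sqrt{m\log n}$.

The next lemma uses a generating function, as in Vinayak et al. (2019, Lemma 4.4). Its second bound has no polynomial factor in $m$, which we need for the rate $n^{-1/2}$.

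**Lemma 9.** *If $Q\in\mathcal P_k$, $k\le m$, and $|Q|\le1$ on $[0,1]$, then*

$$
\max_s|Q^\dagger(s)|\le\min\big\{\sqrt{2m}\,\rho_k,\ 4e^{2k^2/m}\big\}.
$$

*Proof.* Since $Q^\dagger(0)=Q(0)$ and $Q^\dagger(m)=Q(1)$, assume $t=s/m\in(0,1)$. We have

$$
\sum_j\binom mjQ^\dagger(j)z^j=(1+z)^mQ\Big(\frac z{1+z}\Big).
$$

Bernstein's growth inequality states that $|Q(x)|\le\max_\pm|1-2x\pm2\sqrt{x(x-1)}|^k$ for complex $x$. So the modulus of the right side is at most $|1+z|^{m-k}\max_\pm|1\pm i\sqrt z|^{2k}$.

Take $z=\frac t{1-t}e^{i\phi}$ and $u=2\sqrt{t(1-t)}\,|\sin(\phi/2)|$. Then

$$
|1+z|=\frac{\sqrt{1-u^2}}{1-t},\qquad\max_\pm|1\pm i\sqrt z|^2=\frac{1+u}{1-t}.
$$

We also use $\binom mst^s(1-t)^{m-s}\ge(8mt(1-t))^{-1/2}$ (MacWilliams and Sloane, 1977, Chapter 10). Cauchy's formula now gives

$$
|Q^\dagger(s)|\le\frac{\sqrt{8mt(1-t)}}{2\pi}\int_{-\pi}^\pi(1-u^2)^{(m-k)/2}(1+u)^k\,d\phi .
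$$

The integrand is at most $\rho_k$, its value at $u=k/m$. This proves the first bound.

If $k\le m/2$, the integrand is at most $e^{ku-mu^2/4}\le e^{2k^2/m}e^{-mu^2/8}$. Using $u\ge2\sqrt{t(1-t)}\,|\phi|/\pi$ and integrating gives $|Q^\dagger(s)|\le\sqrt{4\pi}\,e^{2k^2/m}$. If $k>m/2$, the second bound follows from the first, because $\rho_k\le e^{k^2/m}$ and $\sqrt{2m}\le4e^{m/4}$. ∎

Let $\mathsf P_\nu$ denote the law of one count under $\nu$.

**Lemma 10.** *If $\nu\sim_k\mu$ and $k<m$, then $\|\mathsf P_\nu-\mathsf P_\mu\|_1\le4m/\rho_{k+1}$.*

*Proof.* The distance equals $\int Q\,d(\nu-\mu)$ for some $Q\in\mathcal P_m$ with $|Q^\dagger|\le1$. Write $Q=\sum_{j\le m}a_jT_j$. For complex $\phi$ with imaginary part $y$, we have $|t(\phi)|+|1-t(\phi)|=\cosh y$, so $|Q(t(\phi))|\le\cosh^my$. Shifting the contour in the formula for Fourier coefficients gives

$$
|a_j|\le2\inf_{y>0}e^{-jy}\cosh^my=2/\rho_j .
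$$

Finally, $\sigma_j=0$ for $j\le k$, and $|\sigma_j|\le2$ for all $j$. ∎

### B.2 Proof of Theorem 3

Work on the event (4) for $I_0,\dots,I_{m-1}$. Put

$$
\widehat R=\sum_{k=1}^{m-1}(|\hat c_k|-r_k)_+^2,\qquad\hat v=\hat c_0(1-\hat c_0)+r_0.
$$

Then $\widehat R\le R_1$ and $v\le\hat v\le v+2r_0$. Lemma 1 shows that $U_{\mathrm{AUC}}$ is valid. Since $\mathrm{AUC}^*\ge1/2$, we have $R_1\le v$, and therefore

$$
U_{\mathrm{AUC}}-\mathrm{AUC}^*\le\frac{R_1-\widehat R+2r_0}{2v}.
$$

For $k<m$, we have $c_k^2-(|\hat c_k|-r_k)_+^2\le\min\{c_k^2,4r_k|c_k|\}$. Hence

$$
R_1-\widehat R\le4\sum_{1\le k\le K/6}r_k|c_k|+\varphi(K/6).
$$

Lemmas 1 and 9, together with $c_k^2\le\varphi(k)$, give

$$
r_k\le C_\delta\frac{\sqrt{\log(k+2)}}{(k+1)\sqrt n}\,e^{4k^2/m},\qquad|c_k|\le\frac{\varphi(k)^{1/4}}{\sqrt{k+1}}\quad(k\ge1),
$$

and also $r_0\le C_\delta n^{-1/2}$.

The function $\varphi(x)^{1/4}e^{4x^2/m}$ is log-convex, so on $[0,K/6]$ it is largest at an endpoint. The series $\sum_k(k+1)^{-3/2}\sqrt{\log(k+2)}$ converges, and $e^{4(K/6)^2/m}\le n^{1/8}$. Thus

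$$
\sum_{1\le k\le K/6}r_k|c_k|\le C_\delta\big(n^{-1/2}\varphi(0)^{1/4}+n^{-3/8}\varphi(K/6)^{1/4}\big).
$$

The inequality $n^{-3/8}x^{1/4}\le n^{-1/2}+x$ completes the proof. ∎

### B.3 Proofs of Theorem 4 and Corollary 5

All lower bounds use a two-point argument. Suppose that $\mathsf P_\nu^n$ and $\mathsf P_\mu^n$ are at total variation distance less than $1/2$. Any valid upper bound $U$ then satisfies

$$
\mathbb P_\mu(U\ge\Psi(\nu))>1/2-\delta\ge\delta.
$$

Its slack at $\mu$ is therefore at least $\Psi(\nu)-\Psi(\mu)$. Lower confidence bounds are handled symmetrically.

**Part (i).** Consider the function $|t-\theta|$ for BER, and $\int|t-z|\,d\mu(z)$ for AUC. Subtract its $L^2(\mu)$ projection onto the affine functions. This leaves a bounded function $u$, which is nonzero by Assumption 1.

For a small constant $c>0$, the laws $d\nu=(1\pm cn^{-1/2}u)\,d\mu$ have mean $\theta$ and satisfy $\chi^2(\mathsf P_\nu\|\mathsf P_\mu)=O(c^2/n)$. By (1), they move $\Psi$ in opposite directions by amounts of order $n^{-1/2}$. This gives the first term.

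If $m>n$, Theorem 2 gives $\Gamma^\pm_\Psi(4K)\lesssim K^{-2}\lesssim n^{-1/2}$, and there is nothing more to prove. So let $m\le n$ and $\nu\sim_{4K}\mu$. If $4K\ge m$, the count laws coincide. Otherwise $\rho_{K+1}^2>n$ and $4K+1\ge\frac52(K+1)$, so (13) gives $\rho_{4K+1}\ge n^3$. By Lemma 10, the sample laws are then within total variation distance $2/n$. In both cases the slack is at least $\Gamma^\pm_\Psi(4K)$.

**Part (ii).** The gaps are nonincreasing, so (2) gives $\Gamma^\pm_\Psi(k)\gtrsim k^{-2}$ for all $k\ge1$ on each slow side. The lower bound follows from (i).

For the upper bound, work on the event (4) for $T_1,\dots,T_m$. Every $\nu\in\mathcal C$ then has $|\sigma_k|\le2r(T_k)$. Take $N=\lceil K/6\rceil$. By Lemma 9 and log-convexity, as in B.2,

$$
\Delta_N\lesssim n^{-1/2}\max_{1\le x\le N}x^{-1/2}e^{2x^2/m}\lesssim n^{-1/2}+n^{-3/8}N^{-1/2}\lesssim n^{-1/2}+K^{-2}.
$$

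Equation (7) and Lemma 8 give $|\Psi(\nu)-\Psi(\mu)|\lesssim n^{-1/2}+K^{-2}$ for all $\nu\in\mathcal C$.

**Part (iii).** Here $K\to\infty$. Fix $\epsilon\in(0,1)$ and let $N=\lfloor(1-\epsilon)K\rfloor$. By (13), $\rho_N^2\le n^{1-\epsilon}$. On the same event as in (ii), the first bound of Lemma 9 gives, uniformly over $\nu\in\mathcal C$,

$$
\Delta_N\lesssim\sqrt{m\log m}\;n^{-\epsilon/2}=o(N^{-2}).
$$

So (11) bounds the slack of the bounds from $\mathcal C$.

Conversely, let $k=\lceil(1+\epsilon)(K+1)\rceil$ and $\nu\sim_k\mu$. If $k\ge m$, the count laws coincide. Otherwise (13) gives $\rho_{k+1}^2\ge n^{1+2\epsilon}$. Every value of the count has probability at least $\min p/(m+1)$ under $\mu$. Lemma 10 therefore yields

$$
\chi^2(\mathsf P_\nu\|\mathsf P_\mu)\lesssim m^3n^{-1-2\epsilon}=o(1/n).
$$

Hence $\Gamma^\pm_\Psi(n,m)\ge\Gamma^\pm_\Psi(k)$ eventually. Apply (2) and let $\epsilon\to0$. ∎

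**Proof of Corollary 5.** Analyticity allows $\varphi(x)=Ce^{-ax}$ for some $a>0$. Take $m=\lceil A\log n\rceil$ with $A$ large. Then $K\ge(3/a)\log n$, and Theorem 3 gives slack $O(n^{-1/2})$. On a slow side, Theorem 4(ii) shows that this slack is achievable exactly when $K\gtrsim n^{1/4}$. That is equivalent to $m\gtrsim\sqrt n/\log n$. ∎

## C Supplementary for Section 4

Here we prove Theorem 6. We call a quantity *negligible* if it is $O(m^{-j})$ for every $j$.

The pairs $(\nu,h)$ and $(\mu,g)$ give the same law of $(y,S)$ exactly when

$$
\nu-\mu\quad\text{and}\quad h\nu-g\mu\quad\text{both annihilate }\mathcal P_m.\tag{14}
$$

Such pairs share the class prior $\theta=\int g\,d\mu$. Let $G$ and $G+D$ be the survival functions of $\mu$ and $\nu$. Then $D\perp\mathcal P_{m-1}$. By (1),

$$
\mathrm{AUC}^*(\mu,g)=\frac12+\frac{V(\mu,g)}{2v},\qquad V(\mu,g)=\int_0^1g'G(1-G)\,dt .
$$

Expanding the product gives

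$$
V(\nu,h)=V(\mu,h)+\langle h'(1-2G),D\rangle-\int h'D^2.
$$

Integration by parts gives $V(\mu,h)=\int(1-2G)h\,d\mu$ and

$$
\int(1-2G)h\,d(\nu-\mu)=\langle2ph+(1-2G)h',D\rangle .
$$

Combining these identities,

$$
V(\nu,h)-V(\mu,g)=\int(1-2G)\,(h\,d\nu-g\,d\mu)-2\langle ph,D\rangle-\int h'D^2.\tag{15}
$$

Since $G\in C^\infty[0,1]$, condition (14) and Jackson's theorem make the first term negligible, uniformly in $(\nu,h)$.

**Upper bounds.** For $h\in\mathcal G_r$, Jackson's theorem puts $ph$ within $Cm^{-r}$ of $\mathcal P_{m-1}$. The last two terms of (15) are then at most

$$
2Cm^{-r}\|D\|-\|D\|^2/\Lambda\le\Lambda C^2m^{-2r}.
$$

For $h\in\mathcal G$, the product $ph$ is Lipschitz and $h'\ge0$, so these terms are at most $2Cm^{-1}\|D\|$. By Lemma 8,

$$
\|D\|^2=-\frac12\int H\,d(\nu-\mu)\le\|H\|_\infty\lesssim m^{-2}.
$$

This gives the bound $O(m^{-2})$.

**Lower bounds.** Since $\mathcal G_1\subset\mathcal G$, it suffices to treat $\mathcal G_r$. Let $N=2m+2r+5$. For a small constant $\epsilon>0$, define

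$$
D(t(\phi))=\epsilon m^{-r}\sin^{2r+3}\phi\,\cos N\phi,\qquad0\le\phi\le\pi .
$$

As $dt=\frac12\sin\phi\,d\phi$, we have $D\perp\mathcal P_{2m}$ and $\|D\|^2\asymp\epsilon^2m^{-2r}$. Each derivative in $t$ removes at most two powers of $\sin\phi$ and introduces at most one factor of order $N$. So for $j\le r+1$, the derivative $D^{(j)}$ is continuous, vanishes at both endpoints, and is $O(\epsilon m^{j-r})$.

Let $\nu$ have density $p-D'$, which lies between $p/2$ and $2p$ when $\epsilon$ is small. Let $g_m\in\mathcal P_m$ be the Legendre partial sum of $g$, so that $\|g-g_m\|_{C^r}$ is negligible. Define

$$
h=g+\frac{(g-g_m)D'-(\Lambda+1)D}{p-D'} .
$$

For $j\le r$, the $j$th derivative of the numerator is $O(\epsilon m^{j-r})$, and that of $1/(p-D')$ is $O(m^j)$. Hence $\|h-g\|_{C^r}=O(\epsilon)$. Also $h=g$ at both endpoints. Since $g$ satisfies (5) strictly, $h\in\mathcal G_r$ for small $\epsilon$.

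By construction,

$$
h\,d\nu-g\,d\mu=-\big(g_mD'+(\Lambda+1)D\big)\,dt .
$$

For $Q\in\mathcal P_m$, we have $\langle Q,D\rangle=0$ and $\langle Qg_m,D'\rangle=-\langle(Qg_m)',D\rangle=0$. Likewise $\langle Q,D'\rangle=0$, so (14) holds.

Finally, $\langle pg,D\rangle$ is negligible because $pg$ is smooth. Up to negligible terms, (15) thus equals

$$
2(\Lambda+1)\int\frac p{p-D'}\,D^2-\int h'D^2\ \ge\ \|D\|^2\ \gtrsim\ m^{-2r}.
$$

This completes the proof. ∎
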